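\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,mathtools,cite}

\newtheorem{hypo}{Hypothesis}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1:} }{\hfill$\Box$\par\medskip}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\abstractname}{Summary}

\title{A Tight Lower Bound for Batch Updating over All Meta-Trees\\
and for Optimal Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nakahara and Matsushima gave a batch method that updates a posterior distribution over the trees sharing one assignment of features to nodes. With $K$ binary features, the same recursion sums over all assignments in time $3^K\poly(K)$, although the data fit in a table of $N=2^K$ cells. We prove that the base $3$ cannot be lowered, even for one approximate prediction, unless the Strong Exponential Time Hypothesis fails. The same holds for the minimum depth and the minimum size of a decision tree for a given truth table. Under this hypothesis, the complexity of these problems is therefore $N^{\log_2 3\pm o(1)}$.
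\end{abstract}

\section{Introduction}

A decision tree can be treated as a predictor to be optimized \cite{CART} or as a random mechanism that produces the data \cite{suko,MTRF}. For the second view, Nakahara and Matsushima \cite{batch} computed the posterior distribution over a meta-tree, the set of prunings of a tree whose features are fixed, by one recursion over its nodes. They observed that the depth limit can be dropped and that the marginal likelihood of a node can be shared between meta-trees. When the features are unknown, the Bayes optimal prediction needs a further sum over all meta-trees. This sum is identified as an open problem in \cite{MTMCMC}, where it is approximated by a Markov chain.

Sharing as much as possible leaves one quantity for each of the $3^K$ subcubes of $\{0,1\}^K$. The same dynamic program finds the minimum depth or size of a decision tree from a truth table of length $N=2^K$ in time $N^{\log_2 3}\poly(\log N)$ \cite{GLR,Aaronson}, and it underlies practical solvers for optimal trees \cite{DL8,MurTree}. Other recursions of cost $3^K$ have been reduced to $2^K\poly(K)$ \cite{BHKK}, so one may hope for the same here. The known hardness results do not exclude this. NP-hardness \cite{HR} concerns data sets much smaller than $2^K$. The closest result is that of Loff and Milovanov \cite{LM}, who proved that the minimum depth is $\mathrm{NC}^1$-hard for truth tables and PSPACE-hard for circuits. To our knowledge, no lower bound $N^{c}$ with $c>1$ was known, even conditionally.

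In this paper, we prove that the exponent $\log_2 3$ is optimal under the Strong Exponential Time Hypothesis (SETH), and under a much weaker hypothesis as well. We do so for the minimum depth (Theorem~\ref{th:depth}), the minimum size (Theorem~\ref{th:size}), and the Bayes optimal prediction (Theorem~\ref{th:bayes}). The difficulty is that a table with $2^K$ entries must give separate meanings to about $3^K$ subcubes. We show that a few extra variables can turn any shallow formula about a subcube into the rule that says where a tree may stop. Under a suitable rule, the order of the queries then lets one path of the tree spell out a word with $\log_2 3$ bits per feature.

\section{Preliminaries}

First, we fix notation for decision trees. A \emph{subcube} of $\{0,1\}^K$ is written as a word $\rho\in\{0,1,*\}^K$, where $*$ marks a free variable. It is a \emph{point}, an \emph{edge}, or a \emph{square} if it has zero, one, or two stars. The \emph{direction} of an edge is its free variable. If $\rho_i=*$, a query to $x_i$ splits $\rho$ into its \emph{halves} $\rho^{i0}$ and $\rho^{i1}$. A \emph{decision tree on $\rho$} splits $\rho$ recursively, so its leaves partition $\rho$. It computes $f$ if $f$ is constant on every leaf. Let $\dep(f)$ and $\size(f)$ be the least depth and the least number of leaves of such a tree.

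A function of $K\ge1$ variables is \emph{evasive} if $\dep(f)=K$. For $K=1$, this means that $f$ is not constant. For $K\ge2$, considering the query at the root gives the usual adversary rule \cite{RV}:
\begin{align}
 f\text{ is evasive}\iff\text{for every variable, $f$ is evasive on at least one of the two halves.}\label{adv}
\end{align}

Next, we recall the model of \cite{suko,MTRF,batch} for $\bm x\in\{0,1\}^K$. Each inner node $s$ of the perfect binary tree of depth $D_{\max}\le\infty$ has a feature index $k_s$. A pruned subtree $T$ is drawn by splitting each node of depth less than $D_{\max}$ with a fixed probability $g\in(0,1)$. The leaves receive i.i.d.\ parameters $\theta_s$, and the response $y$ follows $p(y|\theta_s)$ for the leaf $s$ reached by $\bm x$. In \cite{batch}, $\bm k=(k_s)$ is known. Here the $k_s$ are independent and uniform on $\{1,\dots,K\}$, as in \cite{MTMCMC}. We use two leaf models.
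\begin{itemize}
\item[(B)] $y$ is Bernoulli with a fixed beta prior. The data are given by their sufficient statistics, namely the number of occurrences of each pair $(\bm x,y)$, written in binary.
\item[(G)] $y\sim\mathcal N(\theta,1)$ and $\theta\sim\mathcal N(0,\tau^2)$. The data are given as a list, together with $\tau^2$.
\end{itemize}
For data $(\bm x^n,y^n)$, the marginal likelihood of a subcube is
\begin{align*}
 h(\rho)\coloneqq\int\prod_{j:\bm x_j\in\rho}p(y_j|\theta)\,p(\theta)\,\mathrm d\theta .
\end{align*}

Finally, we state our assumption. A \emph{formula} consists of negations and of AND and OR gates with two inputs.

\begin{hypo}\label{hyp}
There are no constants $\delta,c>0$ such that satisfiability of formulas with $\nu$ variables and depth $d$ can be decided in time $O(2^{(1-\delta)\nu+cd})$.
\end{hypo}

SETH \cite{IP} says that there is no $\delta>0$ for which $k$-SAT is in time $O(2^{(1-\delta)\nu})$ for every $k$. It implies Hypothesis~\ref{hyp}, because a $k$-CNF without repeated clauses has depth $O(k\log\nu)$. The use of such weaker hypotheses follows \cite{AHVW}. Our reductions are deterministic, so the randomized form of the hypothesis gives the same bounds for randomized algorithms.

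\section{Previous studies \cite{batch,Nijssen,WM,GLR}: updating over subcubes}

Average the batch recursion of \cite{batch} over the independent indices $k_s$. The result depends on a node only through its subcube and its depth, and a repeated feature creates an empty child that contributes the factor $1$. This gives the following recursion, versions of which appear in \cite{Nijssen,WM}.

\begin{prop}\label{prop}
Put $q(\rho,D_{\max})\coloneqq h(\rho)$ and, for $\ell<D_{\max}$,
\begin{align}
 q(\rho,\ell)\coloneqq(1-g)h(\rho)
 +\frac gK\sum_{i:\rho_i=*}q(\rho^{i0},\ell+1)\,q(\rho^{i1},\ell+1)
 +\frac gK\sum_{i:\rho_i\ne*}q(\rho,\ell+1).\label{rec}
\end{align}
Then $p(y^n|\bm x^n)=q(*\cdots*,0)$. If $D_{\max}=\infty$, then $q$ does not depend on $\ell$, and \eqref{rec} is a linear equation that determines $q(\rho)$ from smaller subcubes.
\end{prop}

To obtain the predictive probability of an event at $\bm x$, multiply each $h(\rho)$ with $\bm x\in\rho$ by the predictive probability of that event in the leaf $\rho$, run \eqref{rec} again, and divide by $p(y^n|\bm x^n)$. For $D_{\max}\le\poly(K)$ or $D_{\max}=\infty$, the cost is $3^K\poly(K)$ arithmetic operations once the data are tabulated. All terms are positive, so floating-point numbers of $\poly(K)$ bits suffice for the inputs considered below. The analogous recursions with minima compute $\dep(f)$ and $\size(f)$ at the same cost \cite{GLR,Aaronson}. In each case, the cost exceeds the length of the input by a factor of about $1.5^K$.

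\section{Main results: lower bounds}

\subsection{Minimum depth}

\begin{theo}\label{th:depth}
Given a formula $\varphi$ with $\nu$ variables and depth $d$, one can construct the truth table of a Boolean function $f$ of
\begin{align*}
 K=\frac{\nu}{\log_2 3}+O(d+\log\nu)
\end{align*}
variables, in time $2^K\poly(K)$, such that $f$ is non-evasive if and only if $\varphi$ is satisfiable. Hence, under Hypothesis~\ref{hyp}, there is no $\varepsilon>0$ for which $\dep(f)$ can be computed, or evasiveness decided, from a truth table in time $O((3-\varepsilon)^K)$.
\end{theo}

The proof uses four lemmas. The first describes a family of edges of which a decision tree must cut one and may choose which. For $m\ge7$ and indices modulo $m$, let $R_j$ be the edge of $\{0,1\}^m$ given by
\begin{align*}
 u_j=*,\qquad u_{j-1}=u_{j+1}=1,\qquad u_l=0\ \text{ for all other }l .
\end{align*}
Let $P$ be the set of points with exactly five ones. We call $R_1,\dots,R_m$ and the points of $P$ \emph{cells}.

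\begin{lemm}\label{le:cells}
(a) Distinct cells are at Hamming distance at least $2$. (b) For each $i$, there is a decision tree on $\{0,1\}^m$ whose leaves are the edges $R_j$ with $j\ne i$ and single points.
\end{lemm}

\begin{pf}
(a) Points of $R_j$ have at most three ones, which settles every pair involving $P$. For $1\le t\le m/2$, the edges $R_j$ and $R_{j+t}$ fix opposite values at the two coordinates $j-1$ and $j+t+1$.

(b) At a node, call $j\ne i$ \emph{alive} if $R_j$ meets the subcube of the node. Query any free $u_l$ such that $l$ is not alive, and stop when there is none. No $R_j$ with $j\neq i$ is ever split. At a leaf, the set $U$ of free indices is therefore the set of alive indices, and $i\notin U$. If $|U|\le1$, the leaf is a point or an edge $R_j$, as required.

Suppose that $|U|\ge2$. The edges $R_j$ with $j\in U$ agree outside $U$. Thus each $l\notin U$ is adjacent, on the cycle of indices, to all members of $U$ or to none. Some $l\notin U$ is adjacent to a member, so $U=\{l-1,l+1\}$. Then $l+2$ is adjacent to exactly one member, a contradiction.
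\end{pf}

Call a function \emph{hard} if it is evasive, or if it has no variables and equals $1$. If $\pi$ is the parity of all free variables of a subcube, then $\pi$ or $1-\pi$ is hard, even if the subcube is a point.

\begin{lemm}\label{le:iso}
Let $f(\bm u,\bm z)$ be a Boolean function, where $\bm u$ has at least one variable. Suppose that $f(\bm u^*,\cdot)$ is hard and that $f(\bm u,\cdot)\equiv0$ for every neighbor $\bm u$ of $\bm u^*$. Then $f$ is evasive.
\end{lemm}

\begin{pf}
Follow a path in any tree computing $f$. Answer queries to $\bm u$ according to $\bm u^*$. Answer queries to $\bm z$ so that the restriction of $f(\bm u^*,\cdot)$ stays hard. This is possible by \eqref{adv}, and because an evasive function of one variable takes the value $1$. If a variable of $\bm z$ is free at the leaf, then $f$ is not constant there. If $\bm z$ is fixed and a variable of $\bm u$ is free, then the leaf contains $(\bm u^*,\bm z)$, with value $1$, and a neighbor with value $0$. Hence the path queries every variable.
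\end{pf}

For $\W\subseteq\{0,1,*\}^r$, let $\cl(\W)$ be the set of subcubes that have a decision tree with all leaves in $\W$. We call $\W$ \emph{closed} if $\cl(\W)=\W$, that is, if $\rho^{i0},\rho^{i1}\in\W$ implies $\rho\in\W$.

Let $f(\bm x,\bm z)$ have main variables $\bm x\in\{0,1\}^r$, where $r\ge0$, and a set $Z$ of auxiliary variables. For a nonempty $A\subseteq Z$, we say that $f$ \emph{represents $\W$ with guard $A$} if the following hold.
\begin{itemize}
\item[(i)] $f$ is non-evasive on $\rho\times\{0,1\}^Z$ if and only if $\rho\in\W$.
\item[(ii)] $f$ is evasive on every subcube that leaves all of $A$ free and fixes a variable of $Z\setminus A$.
\end{itemize}

Given three functions $f_1,f_2,f_3$ of $(\bm x,\bm z)$, choose $m\ge7$ with $\binom m5\ge2|A|+1$ and add auxiliary variables $\bm u\in\{0,1\}^m$. For $v\in A$, let $\pi_v$ be the parity of all variables of $(\bm x,\bm z)$ except $v$. Choose distinct points $\bm p$, $\bm p_v$, $\bm p'_v$ ($v\in A$) of $P$, and define
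\begin{align}
 \langle f_1,f_2,f_3\rangle(\bm x,\bm z,\bm u)\coloneqq
 \begin{cases}
 f_1(\bm x,\bm z),&\bm u\in R_1,\\
 f_2(\bm x,\bm z),&\bm u\in R_2\cup\dots\cup R_m,\\
 f_3(\bm x,\bm z),&\bm u=\bm p,\\
 \pi_v(\bm x,\bm z),&\bm u=\bm p_v,\\
 1-\pi_v(\bm x,\bm z),&\bm u=\bm p'_v,\\
 0,&\text{otherwise}.
 \end{cases}\label{gate}
\end{align}
The first query to $\bm u$ commits a tree to $f_1$ or to $f_2$. The parities prevent it from looking at $A$ before it commits.

\begin{lemm}\label{le:gate}
Let $f_1$ and $f_2$ represent $\W_1$ and $\W_2$ with guard $A$, and let $f_3$ satisfy (i) for $\W_3$. Then $F=\langle f_1,f_2,f_3\rangle$ represents $\cl((\W_1\cup\W_2)\cap\W_3)$, with the variables $\bm u$ as guard.
\end{lemm}

\begin{pf}
Put $\W=(\W_1\cup\W_2)\cap\W_3$. Let $\rho\in\W_i\cap\W_3$ with $i\in\{1,2\}$, and run the tree of Lemma~\ref{le:cells}(b) for this $i$. At a leaf $R_j$, the function $F$ does not depend on $u_j$. At any other leaf, it is $f_i$, $f_3$, $0$, or a function that ignores some $v\in A$, and each of these is non-evasive on $\rho\times\{0,1\}^Z$. Thus $F$ is non-evasive over $\rho$. By \eqref{adv}, this extends to every $\rho\in\cl(\W)$.

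It remains to prove that $F$ is evasive on $\sigma\times\{0,1\}^m$ for every subcube $\sigma$ of $(\bm x,\bm z)$ of one of three types:
\begin{enumerate}
\item $\sigma$ fixes some $v\in A$;
\item $\sigma$ leaves $A$ free and fixes a variable of $Z\setminus A$;
\item $\sigma=\rho\times\{0,1\}^Z$ with $\rho\notin\cl(\W)$.
\end{enumerate}
We use induction on the number of stars of $\sigma$. For type 1, one of $\pi_v$ and $1-\pi_v$ is hard on $\sigma$. By Lemma~\ref{le:cells}(a), we can apply Lemma~\ref{le:iso} at $\bm p_v$ or $\bm p'_v$. For type 3 with $\rho\notin\W_3$, we can apply it at $\bm p$.

In the remaining cases, $f_1$ and $f_2$ are both evasive on $\sigma$, and we check \eqref{adv}. To a query $u_j$, answer $0$. In this half, $F$ vanishes at all neighbors of the surviving endpoint of $R_j$, so Lemma~\ref{le:iso} applies. To a query in $(\bm x,\bm z)$, there is an answer that again gives one of the three types. Indeed, any answer does so unless $\sigma$ has type 3 and the query is some $x_i$, in which case $\rho^{i0}$ or $\rho^{i1}$ lies outside $\cl(\W)$. The induction hypothesis finishes the proof.
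\end{pf}

\begin{lemm}\label{le:univ}
Let $r\geq 2$, and let $\W\subseteq\{0,1,*\}^r$ be defined by a formula of depth $d$ whose inputs are the tests $[\rho_i=c]$, $c\in\{0,1,*\}$. Then $\cl(\W)$ is represented by a function with $O(d+\log r)$ auxiliary variables. Its truth table can be constructed in time $\poly(r,d)$ per entry.
\end{lemm}

\begin{pf}
We begin with single tests, using $Z=A=\{z_1,z_2\}$, so that (ii) is vacuous. Put
\begin{align*}
 f_{i,*}=[z_1=z_2]\cdot\Bigl(z_1\oplus\bigoplus_{j\ne i}x_j\Bigr),\qquad
 f_{i,c}=[x_i\ne c]\cdot f_{i,*}\quad(c=0,1).
\end{align*}
If $\rho_i=*$, then $f_{i,*}$ ignores a free variable. Otherwise it is evasive by Lemma~\ref{le:iso}, applied at $(z_1,z_2)=(0,0)$ or $(1,1)$. The function $f_{i,c}$ vanishes if $\rho_i=c$ and equals $f_{i,*}$ if $\rho_i=1-c$. If $\rho_i=*$, it is evasive by Lemma~\ref{le:iso}, applied at $(z_1,z_2,x_i)=(0,0,1-c)$ or $(1,1,1-c)$. Hence every test is represented.

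Next, consider a formula without negations in which every proper subformula defines a closed set. Bring all inputs to the same depth by replacing a test with the OR of two copies of it. Apply Lemma~\ref{le:gate} level by level, using $\langle f_1,f_2,0\rangle$ for OR and $\langle f_1,f_1,f_2\rangle$ for AND. Here the zero function satisfies (i) for the set of all subcubes. All gates of a level share the same $m=7$ new variables, which suffices because $\binom75\ge15$. The final function represents the closure of the set defined by the formula. By \eqref{gate}, evaluating it at a point follows a single path down the formula.

Finally, we bring an arbitrary formula to this form. Push negations to the inputs and replace each negated test by the OR of the other two tests. For an interval $I\subseteq\{1,\dots,r\}$, let $\mathcal P_c(I)$ be the set of words whose number of ones in $I$ is congruent to $c$ modulo $2$. If both halves $\rho^{i0},\rho^{i1}$ lie in it, then $i\notin I$, so this set is closed. Single tests and intersections of closed sets are also closed. We have $\mathcal P_1(\{i\})=[\rho_i=1]$ and $\mathcal P_0(\{i\})=[\rho_i=0]\cup[\rho_i=*]$. Bisecting $I$ into $I'$ and $I''$ gives
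\begin{align*}
 \mathcal P_c(I)=\bigl(\mathcal P_0(I')\cap\mathcal P_c(I'')\bigr)\cup\bigl(\mathcal P_1(I')\cap\mathcal P_{1-c}(I'')\bigr).
\end{align*}
Thus $\mathcal P_c=\mathcal P_c(\{1,\dots,r\})$ has a formula of depth $O(\log r)$ with closed subformulas.

Every subset of $\mathcal P_c$ is closed, since it never contains both halves of a split. Intersecting each input of the given formula with $\mathcal P_c$ therefore yields a formula for $\W\cap\mathcal P_c$ with closed subformulas. The OR of these formulas for $c=0,1$ defines $\W$ and has the required form.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:depth}]
Let $r=\lceil\nu/\log_23\rceil$. Read $\rho\in\{0,1,*\}^r$ as a ternary integer with $*=2$, and let $\beta(\rho)$ consist of its $\nu$ lowest binary digits. The map $\beta$ is onto $\{0,1\}^\nu$. Let $\Delta(\rho)$ be the number of zeros of $\rho$ minus the number of ones. Let $\rho^{(j)}$ be obtained by exchanging $0$ and $1$ in the first $j$ positions. Define
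\begin{align*}
 \W=\bigl\{\rho:\Delta(\rho)\notin\{0,1\}\bigr\}\cup
 \bigl\{\rho:\varphi(\beta(\rho^{(j)}))=1\text{ for some }0\le j\le r\bigr\}.
\end{align*}
The bits of a sum of $r$ integers of $O(r)$ bits have explicit formulas of depth $O(\log r)$ \cite{Wegener}. Hence $\W$ has a formula of depth $d+O(\log r)$. Let $f$ be given by Lemma~\ref{le:univ}. It is non-evasive exactly when some decision tree on $\{0,1\}^r$ has all leaves in $\W$.

Suppose that $\varphi$ is unsatisfiable. In any tree, the path with answers $0,1,0,1,\dots$ ends at a leaf with $\Delta\in\{0,1\}$. This leaf is not in $\W$.

Suppose that $\varphi(\beta(\sigma))=1$ for some $\sigma$. We use Knuth's balancing argument \cite{Knuth}. As $j$ runs from $0$ to $r$, the value $\Delta(\sigma^{(j)})$ moves from $\Delta(\sigma)$ to $-\Delta(\sigma)$ in steps of $0$ or $\pm2$. Thus some $\rho=\sigma^{(j)}$ has $\Delta(\rho)\in\{0,1\}$, and $\rho\in\W$ because $\rho^{(j)}=\sigma$. Query the fixed coordinates of $\rho$, taking its zeros and ones alternately and starting with a zero. Stop at the first answer that disagrees with $\rho$. Such a leaf has $\Delta=-1$ or $\Delta=2$, and the only other leaf is $\rho$. All leaves are therefore in $\W$.

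For the last assertion, we may assume $\varepsilon<1$. An algorithm with time $O((3-\varepsilon)^K)$ would decide satisfiability in time $2^{\nu\log_3(3-\varepsilon)+O(d+\log\nu)}$, contrary to Hypothesis~\ref{hyp}.
\end{pf}

For formulas of logarithmic depth, the reduction loses only a polynomial factor. Consequently, even a slight improvement of the dynamic program would prove a new circuit lower bound, in the manner of \cite{AHVW}.

\begin{coro}
If a deterministic algorithm computes $\dep(f)$ from a truth table of length $N$ in time $N^{\log_23}/(\log N)^{\omega(1)}$, then $\mathrm{NEXP}$ does not have formulas of polynomial size.
\end{coro}

\begin{pf}
A formula of polynomial size can be rebalanced to depth $O(\log\nu)$ in polynomial time \cite{Wegener}. Then $3^K=2^\nu\poly(\nu)$ in Theorem~\ref{th:depth}, so its satisfiability is decided in time $2^\nu/\nu^{\omega(1)}$. Williams \cite{Williams} proved that such an algorithm for every polynomial size bound implies the conclusion.
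\end{pf}

\subsection{Minimum size}

\begin{theo}\label{th:size}
Given the truth table of a Boolean function $f$ of $r$ variables, one can construct an integer $S$ and the truth table of a Boolean function $f'$ of $K=r+O(\log^3r)$ variables, in time $2^K\poly(K)$, such that $\size(f')\le S$ if and only if $f$ is non-evasive. Hence, under Hypothesis~\ref{hyp}, there is no $\varepsilon>0$ for which the minimum size can be computed from a truth table in time $O((3-\varepsilon)^K)$.
\end{theo}

For a set $E$ of edges with weights $w$, let $\OPT(E,w)$ be the maximum, over decision trees, of the total weight of the leaves that belong to $E$. If $E$ is the set of edges on which $f$ is constant, then $\OPT(E,1)\le2^{r-1}$, with equality exactly when $f$ is non-evasive. This is not yet a statement about size, because a small tree can profit from large leaves. We remove that possibility by making the edges disjoint.

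\begin{lemm}\label{le:match}
Let $E$ be a set of edges of $\{0,1\}^r$, $r\ge2$. In a cube of dimension $r'=r+O(\log^2r)$, one can construct, in time $2^{r'}\poly(r)$, a set $\M$ of pairwise disjoint edges with the following properties.
\begin{itemize}
\item[(a)] $\M$ consists of one copy of each edge of $E$ and a set $\M'$ of further edges. For every $w:E\to[0,1]$, extended by $w=1$ on $\M'$, we have $\OPT(\M,w)=|\M'|+\OPT(E,w)$.
\item[(b)] $\M$ is the set of monochromatic edges of an explicit coloring with $O(\log^3r)$ colors.
\end{itemize}
\end{lemm}

\begin{pf}
Let $b=\lceil\log_2r\rceil$, and name the coordinates of $\bm x$ by distinct strings in $\{0,1\}^b$. At stage $0$, add $b$ auxiliary variables. In the slice where they spell the name of $i$, put the edges of $E$ of direction $x_i$.

At stage $t=1,\dots,b$, let $J_0$ and $J_1$ be the sets of coordinates whose names have $t$th bit $0$ and $1$. Let $Q_1,\dots,Q_4$ be the four subsets of $\{0,1\}^r$ obtained by prescribing the parity on $J_0$ or on $J_1$, and put $Q_j=Q_1$ for $j>4$. Write $\bm z$ for the auxiliary variables introduced so far. Add $m=b+7$ variables $\bm u$, for which $P$ has more points than $\bm z$ has variables. The new set of edges consists of
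\begin{itemize}
\item the edges of stage $t-1$, in the slice over one point of $P$;
\item for each variable $v$ of $\bm z$, all edges of direction $v$, in the slice over its own point of $P$;
\item for each $j$, all edges $\{(\bm x,\bm z)\}\times R_j$ with $\bm x\notin Q_j$.
\end{itemize}
These edges are disjoint. Let $\M$ be the set of stage $b$.

(a) Let $V_t(\rho)$ be the optimum at stage $t$ over the subcube $\rho$ of $\bm x$, with all auxiliary variables free. Querying the name first shows that $V_0(\rho)$ is the total weight of the edges of $E$ inside $\rho$. Let $C_t(\rho)$ count the edges of the last two kinds over $\rho$. It is additive under splitting $\rho$. We claim that
\begin{align}
 V_t(\rho)=C_t(\rho)+\max\sum_{\text{leaves }\sigma}V_{t-1}(\sigma),\label{Vrec}
\end{align}
where the maximum is over trees on $\rho$ in which each leaf has no star in $J_0$ or no star in $J_1$.

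Such a leaf $\sigma$ lies in some $Q_i$, so no edge over $\sigma$ uses $R_i$. The tree of Lemma~\ref{le:cells}(b) then separates the cells without cutting an edge. We can continue so that all edges of the last two kinds become leaves and the old slice contributes $V_{t-1}(\sigma)$. This proves ``$\ge$''.

For ``$\le$'', use induction on the number of stars of $\rho$. Let $L$ be the number of pairs $(\bm x,\bm z)$ with $\bm x\in\rho$. In any tree, the old slice contributes at most $V_{t-1}(\rho)\le L/2$. If the root queries a variable of $\bm x$, apply the induction hypothesis. If it queries a variable of $\bm z$, it cuts $L/2$ edges of the second kind, so the total is at most $C_t(\rho)$. If it queries $u_j$ and $\rho\not\subseteq Q_j$, then at least half of $\rho$ lies outside $Q_j$. At least $L/2$ edges of the third kind are cut, with the same conclusion. If it queries $u_j$ and $\rho\subseteq Q_j$, then $\rho$ is itself an admissible leaf, and the total is at most $C_t(\rho)+V_{t-1}(\rho)$. This proves \eqref{Vrec}.

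The conditions on the leaves are preserved by further splitting, and a subcube satisfies all $b$ of them exactly when it has at most one star. Iterating \eqref{Vrec} gives (a).

(b) Consider a region whose edges in $\M$ all have one direction $v$. Color a point by a pair. The first entry is the parity of its coordinates other than $v$. The second is $0$ if the point is covered by $\M$, and is its coordinate $v$ otherwise. Within the region, exactly the edges of $\M$ are monochromatic. A region without edges of $\M$ is colored by parity.

At stage $0$, the regions are the slices, and two disjoint palettes, chosen by the parity of the name, suffice. At each later stage, the old slice keeps its colors. We use a new palette for each slice of the second kind, for the points over each $R_j$, and for the rest. Each stage adds $O(b^2)$ colors.
\end{pf}

\begin{lemm}\label{le:bits}
Let $\chi$ be a coloring of a cube with no monochromatic square. For each color $c$, add a block $\bm z^{(c)}$ of seven variables, and let $f'(\bm x,\bm z)$ be the parity of $\bm z^{(\chi(\bm x))}$. Then $\size(f')=2^7\size(\chi)$.
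\end{lemm}

\begin{pf}
The upper bound is immediate. For the lower bound, let $\rho$ be a subcube of $\bm x$, and let $\eta$ be a subcube of $\bm z$ that fixes $j\le6$ variables. We prove by induction on the number of free variables that
\begin{align}
 \size(f'|_{\rho\times\eta})\ge2^{7-j}\size(\chi|_\rho).\label{ind}
\end{align}
Let $l_c\ge7-j\ge1$ be the number of free variables in block $c$, and let $n_c$ be the number of points of color $c$ in $\rho$. For each such point and each of the $2^{l_c}$ values of block $c$, we can give all other blocks the opposite parity. A leaf containing the resulting input fixes block $c$, and its $\bm x$-part has only the color $c$, hence at most two points. Therefore
\begin{align*}
 \size(f'|_{\rho\times\eta})\ge\sum_c2^{l_c}\lceil n_c/2\rceil .
\end{align*}
This gives \eqref{ind} if $\rho$ has at most one star. Suppose that $\rho$ has at least two stars. If $j=6$, then $l_c\ge4$ for all colors but at most one. The others cover at least a quarter of $\rho$, because $\rho$ is a disjoint union of squares. The sum is then at least $2|\rho|\geq 2\size(\chi|_\rho)$. If $j<6$, the restriction of $f'$ is not constant, and the induction hypothesis for the two subtrees of an optimal tree gives \eqref{ind}.
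\end{pf}

\begin{pf}[Proof of Theorem~\ref{th:size}]
Apply Lemma~\ref{le:match} to the set $E$ of edges on which $f$ is constant, and let $\chi$ be the coloring. Its monochromatic subcubes are the points and the edges of $\M$, so
\begin{align*}
 \size(\chi)=2^{r'}-\OPT(\M,1)=2^{r'}-|\M'|-\OPT(E,1).
\end{align*}
Take $f'$ from Lemma~\ref{le:bits} and $S=2^7(2^{r'}-|\M'|-2^{r-1})$. The lower bound follows from Theorem~\ref{th:depth}, since $K=r+o(r)$.
\end{pf}

The two usual objectives for optimal classification trees contain these problems. The least number of errors at depth $K-1$ is zero exactly for non-evasive functions. A penalty of $2^{-K-1}$ per leaf selects a smallest tree without errors. Thus we obtain the following.

\begin{coro}
Under Hypothesis~\ref{hyp}, for $2^K$ examples with $K$ binary features and any $\varepsilon>0$, no algorithm with time $O((3-\varepsilon)^K)$ minimizes the number of errors under a depth limit, or the number of errors plus a penalty per leaf.
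\end{coro}

\subsection{Bayes optimal prediction}

\begin{theo}\label{th:bayes}
Assume Hypothesis~\ref{hyp}, and fix $g\in(0,1)$ and $\varepsilon>0$. Consider either of the following settings.
\begin{itemize}
\item Model (B), with $D_{\max}=K-1$ and counts of $O(K)$ bits.
\item Model (G), with $D_{\max}=\infty$ or any $D_{\max}\ge K$, one observation at each point of $\{0,1\}^K$, and integers of $O(K)$ bits as responses and as $\tau^2$.
\end{itemize}
No algorithm with time $O((3-\varepsilon)^K)$ computes the predictive probability $\Pr(y>t\mid\bm x,\bm x^n,y^n)$, for one given $\bm x$ and $t$, within additive error $1/3$. Nor does such an algorithm compute $\ln p(y^n|\bm x^n)$ within additive error $2^K$.
\end{theo}

\begin{pf}
We first make the evasiveness of a given function $f$ of $r$ variables visible at one edge. Use \eqref{gate} with no main variables and with $Z=A$ the variables of $f$, so that $m=O(r^{1/5})$. Let $\iota$ be the indicator of the point $\bm0$, which is evasive, and put
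\begin{align*}
 F=\langle\iota,f,0\rangle,\qquad F_0=\langle0,f,0\rangle,\qquad e^*=\{\bm0\}\times R_1 .
\end{align*}
By Lemma~\ref{le:gate}, $F_0$ is non-evasive, and $F$ is non-evasive if and only if $f$ is. The two functions differ only on $e^*$, where $F=1$ and $F_0=0$. By Lemma~\ref{le:cells}(a), $F=0$ at every point at distance $1$ from $e^*$.

In each setting, we construct data with $K=r+o(r)$ features and put $\Lambda=4^K$. Almost surely, the nonempty leaves of a tree drawn from the prior form the leaf partition $\Pi$ of a decision tree of depth at most $D_{\max}$. Each such partition has prior probability at least $(g(1-g)/K)^{2^K}$ and log likelihood $\mathcal L(\Pi)=\sum_{\rho\in\Pi}\ln h(\rho)$. Consequently,
\begin{align}
 \ln p(y^n|\bm x^n)=\max_\Pi\mathcal L(\Pi)+o(\Lambda),\label{zero}
\end{align}
and the partitions with $\mathcal L(\Pi)\le\max\mathcal L-\Lambda/2$ have total posterior probability $o(1)$.

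\smallskip
\emph{Model (B).} The features are the variables of $F$. Observe each endpoint of $e^*$ exactly $\Lambda$ times and every other point $\Lambda^2$ times, always with the label given by $F$. Call these other points \emph{heavy}. The test point $\bm x^*$ is an endpoint of $e^*$, and $t=1/2$.

For a leaf with $n_0$ zeros and $n_1$ ones, Stirling's formula gives $\ln h=-H+O(K)$, where $H$ is $n_0+n_1$ times the empirical entropy in nats. Moreover,
\begin{align*}
 \min(n_0,n_1)\le H\le\min(n_0,n_1)\bigl(1+\ln(n_0+n_1)\bigr).
\end{align*}
In particular, a partition with a leaf containing both labels has $\mathcal L\le-\Lambda+o(\Lambda)$.

If $f$ is non-evasive, a tree for $F$ of depth less than $K$ has $\mathcal L=o(\Lambda)$. The posterior then concentrates on partitions with no mixed leaf. In these, the leaf of $\bm x^*$ has at least $\Lambda$ ones and no zeros, so the predictive probability is $1-o(1)$.

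If $f$ is evasive, every admissible partition has a mixed leaf, and \eqref{zero} already separates the two cases. A tree for $F_0$ of depth less than $K$ has $\mathcal L\ge-O(K\Lambda)$. The posterior therefore concentrates on partitions in which no leaf has heavy points of both labels. In such a partition, $e^*$ is not a leaf, since otherwise the tree would compute $F$. The leaf of $\bm x^*$ has a star, so it contains a heavy neighbor of $\bm x^*$, whose label is $0$. This leaf has at least $\Lambda^2$ zeros and at most $2\Lambda$ ones, and the predictive probability is $o(1)$.

\smallskip
\emph{Model (G).} Apply Lemma~\ref{le:match} to the set $E$ of edges on which $F_0$ is constant. The features are the variables of the resulting cube. Number the colors $\chi(\bm x)$ consecutively from $1$, and write $e^*$ also for its copy in $\M$. Let $a(\bm x)$ be $8$ on the edges of $\M'$, $6$ on $e^*$, $5$ on the other edges of $\M$, and $0$ elsewhere. Put
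\begin{align*}
 y(\bm x)=\Lambda^5a(\bm x)+\Lambda^4\chi(\bm x),\qquad\tau^2=\Lambda^4 .
\end{align*}
A leaf $\rho$ with $l$ points and mean response $\bar y$ has
\begin{align*}
 -2\ln h(\rho)=l\ln(2\pi)+\ln(1+l\tau^2)+\sum_{\bm x\in\rho}(y(\bm x)-\bar y)^2+\frac{l\bar y^2}{1+l\tau^2}.
\end{align*}
Call a partition \emph{clean} if its leaves are points and edges of $\M$. Any other partition has a leaf with two colors, hence two responses at least $\Lambda^4$ apart, and so $\mathcal L\le-\Lambda^8/4$. For a clean partition,
\begin{align}
 \mathcal L(\Pi)=\frac{\Lambda^6}2\Bigl(s(\Pi)-\sum_{\bm x}a(\bm x)^2+o(1)\Bigr),\label{score}
\end{align}
where the score $s(\Pi)$ is the sum of $a^2$ over the leaves that are edges, each counted once. Here we used that each leaf contributes an error $O(K\Lambda^5)$. Thus the posterior concentrates on clean partitions of maximum score.

Let $s_0=64|\M'|+25\cdot2^{r+m-1}$. Any partition can be refined to a clean one without losing a leaf in $\M$, so Lemma~\ref{le:match}(a) applies to scores. With $w\equiv25/64$, it shows that some score is at least $s_0$, and that partitions without the leaf $e^*$ have score at most $s_0$.

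If $f$ is non-evasive, refine a tree for $F$ until all leaves are edges. They all lie in $E$, and one of them is $e^*$. Changing $w(e^*)$ to $36/64$ shows that the score $s_0+11$ is attained. Hence every partition of maximum score has the leaf $e^*$.

If $f$ is evasive, a tree on the cube of $F$ with the leaf $e^*$ has at most $2^{r+m-1}-1$ leaves in $E$, since otherwise it would compute $F$ with all leaves edges. Changing $w(e^*)$ to $50/64$ therefore does not increase the optimum. It follows that partitions with the leaf $e^*$ have score at most $s_0-14$. The maximum score is $s_0$, and no partition attaining it has the leaf $e^*$.

By \eqref{zero} and \eqref{score}, the marginal likelihood separates the two cases. For the prediction, let $\bm x^*$ be an endpoint of $e^*$. With posterior probability $1-o(1)$, its leaf has $l=2$ points in the first case and $l=1$ in the second. Given that leaf, the predictive distribution is normal with variance at most $2$ and mean $y(\bm x^*)\,l\tau^2/(1+l\tau^2)$. The two means differ by more than $\Lambda$. With their midpoint as $t$, the predictive probability is $1-o(1)$ in the first case and $o(1)$ in the second.

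In both models, the data are constructed in time $2^K\poly(K)$, and either approximation decides whether $f$ is evasive. Theorem~\ref{th:depth} completes the proof.
\end{pf}

\section{Comparison}

Table~\ref{table} compares the bounds. The lower bounds are conditional and concern the worst case. The instances in Theorem~\ref{th:bayes} have large counts or large responses, and their depth limit is at least $K-1$. We do not determine the cost for data drawn from the prior, for small depth limits, or for Bernoulli leaves without a depth limit.

\begin{table}[htbp]
\centering
\caption{Time for a table with $2^K$ cells, up to factors $2^{o(K)}$. The last column assumes Hypothesis~\ref{hyp} and means that no smaller base is possible.}
\label{table}
\begin{tabular}{l|ccc}
Problem & Upper bound & Input length & Lower bound\\
\hline
Minimum depth, evasiveness & $3^K$ \cite{GLR,Aaronson} & $2^K$ & $3^K$ (Theorem~\ref{th:depth})\\
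Minimum size & $3^K$ \cite{GLR} & $2^K$ & $3^K$ (Theorem~\ref{th:size})\\
Prediction over all meta-trees & $3^K$ (Proposition~\ref{prop}) & $2^K$ & $3^K$ (Theorem~\ref{th:bayes})\\
\hline
\end{tabular}
\end{table}

\end{document}
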